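# Monitoring the Fairness of Hidden Markov Chains with the Fewest Possible Retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness monitors with finite-sample guarantees for Markov chains either see the state of the system or are given a bound on its mixing time. We study monitors that have neither. The system is an unknown time-homogeneous Markov chain with hidden states and bounded observations, and the property is an arithmetic expression over long-run frequencies. In this setting, a monitor whose intervals converge cannot be sound in the usual sense and must sometimes retract its verdicts.

We determine exactly how often. We construct one monitor that, on every system with $n$ hidden states, retracts at most $n-1$ times with probability at least $1-\delta$. It is not told $n$, and every convergent monitor can be forced to make $n-1$ retractions. Its number of registers depends only on the property. Its error is asymptotically within a factor $1+\varepsilon$ of the limit that the law of the iterated logarithm imposes on intervals centered at the empirical value.

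The main tool is a self-normalized concentration inequality for all countable Markov chains, in which the last time a new state was visited replaces the mixing time. The constants are explicit in form but very large.

## 1 Introduction

Henzinger, Karimi, Kueffner, and Mallik [11] proposed checking the fairness of a deployed decision maker by watching a single run. After every event, their monitors output a confidence interval for a quantity such as demographic parity. They assume that the observed events form a Markov chain on a known state space. Among their directions for future work are hidden states, properties that depend on how often states are visited, and sharper error bounds.

Later work covers hidden states and visit frequencies by assuming that the chain starts in equilibrium and that a bound on its mixing time is known [13, 12, 3]. An auditor of an opaque system cannot check such a bound. We ask what can be guaranteed if the auditor knows only that the system is a randomized machine with finitely many states.

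Ordinary soundness is out of reach. A coin may look fair for a billion tosses and then switch to a hidden biased mode. A monitor whose intervals shrink on a fair coin will declare this coin fair and later have to retract. With more hidden modes the trick can be repeated, and $n$ states force $n-1$ retractions. It is less clear whether a few states can force many more. Transition probabilities may be arbitrarily small, rare transitions between familiar states may dominate the variance, and the monitor sees none of the states.

Our main result is that $n-1$ retractions suffice. Call a step a *discovery* if the hidden chain enters a state it has never visited. With probability at least $1-\delta$, each retraction of our monitor can be charged to its own discovery (Thm. 2). The monitor needs no stationarity, irreducibility, or aperiodicity, and no bound on the mixing time, the transition probabilities, or $n$.

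The monitor does not achieve this by staying silent. Up to time $t$, it gives an informative estimate on all but $O(n\log(\log(t)/\delta))$ of the $\log_2 t$ dyadic time scales. On those scales the estimate is correct for the frequencies that the run follows until its next discovery. Its radius is eventually $((1+\varepsilon)\sigma_\varphi+o(1))\sqrt{2\ln\ln t/t}$, where $\sigma_\varphi^2$ is the true asymptotic variance of the property (Thm. 3). It uses quadratically many registers in the size of the property (Thm. 4).

These guarantees come from a statement about Markov chains (Thm. 1). Roughly, if there is no discovery between times $t/\operatorname{polylog}t$ and $2t$, then the empirical average at time $t$ obeys a Bernstein inequality whose terms can all be computed from the observations. The inequality holds for every chain on a countable state space, with constants independent of the chain.

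Two limitations should be stated at the outset. The monitor cannot tell which time scales are exceptional. Also, our polylogarithmic factors are far too large for deployment, and we report no experiments. The proofs are in the appendix.

### 1.1 Motivating Examples

**Lending with hidden modes.** An auditor sees the group of each applicant and the bank's decision. The decision also depends on an unobserved credit class, on the bank's liquidity, and on whether a rarely used fallback model is active. The visible events are not Markov, and the time between fallback periods is unknown. Our monitor estimates demographic parity from the visible events alone. With probability at least $1-\delta$, it retracts five times only if the system has at least six internal states.

**College admission with hidden cohorts.** Social burden is the average amount that a qualified candidate spends in order to be admitted [11]. Suppose candidates arrive in cohorts with similar unobserved circumstances. Error bounds for independent samples are then too narrow. Our monitor adapts to the actual correlation without a bound on the length of a cohort.

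### 1.2 Related Work

Runtime checking of fairness began with independent inputs [1] and was extended to fully observed Markov chains in [11]. The closest works are the monitors for partially observed chains [13, 12, 3]. They rest on concentration inequalities such as Paulin's [20], and their errors scale with the assumed mixing-time bound. Under that assumption they are sound in the usual sense, which Thm. 5 rules out in our setting. Limit monitors [8] need no such bound, but their guarantee is convergence only.

Mixing times can be estimated from one run when the state space is known and observed [15, 24]. Empirical bounds are also available for chains with infinite memory on a known state space, under conditions on the kernel [2]. In statistical model checking, a long stretch without new states is used as evidence that a bottom component has been reached [5, 7]. That idea is a precursor of ours, but it requires visible states. The probability of a discovery at a given time is studied in [19].

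Counting changes of verdict goes back to Putnam [21], and our lower bound uses the forcing argument familiar from that literature [18]. Upcrossing inequalities bound the number of fluctuations of a fixed size in stationary averages [17]. Selective prediction finds good time scales in arbitrary sequences [6, 22]. Neither gives errors of order $t^{-1/2}$.

We use several standard tools: the martingale from the Poisson equation [10], Freedman's inequality [9], union bounds over geometric time grids [14], batch means [16], and normalization by the range of the centered path [23]. To our knowledge, Lemmas 1 and 5, which remove the mixing assumption, are new.

## 2 Preliminaries

For a vector or matrix, $|\cdot|$ is the largest absolute value of an entry. We write $\|w\|_1$ for the $1$-norm and $[x\pm r]$ for $[x-r,x+r]$. A *scale* is a set of times $[2^j,2^{j+1})$.

### 2.1 Hidden Markov chains as generators

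A *generator* has a countable set $Q$ of hidden states, an arbitrary initial distribution, and a time-homogeneous kernel. In state $Y_{t-1}$, the kernel draws jointly the next state $Y_t$ and an observation $X_t\in[0,1]^k$. We put
$$Z_t=X_1+\dots+X_t,\qquad \hat p_t=Z_t/t .$$
If $Q$ is finite, the run almost surely enters a closed irreducible class, and $\hat p_t$ converges to a vector $p$ of *long-run frequencies*. This vector may depend on the run.

A time $t\ge1$ is a *discovery* if $Y_t\notin\{Y_0,\dots,Y_{t-1}\}$. Let $\nu(t)$ be the last discovery up to $t$, or $0$ if there is none. A *regime* is a maximal set of times with the same value of $\nu$.

### 2.2 Register monitors

A monitor reads $X_1,X_2,\dots$ and outputs a nonempty closed interval, possibly $\mathbb R$, after each observation. Our registers hold real numbers. Arithmetic operations, comparisons, square roots, and logarithms have unit cost. Our monitor is deterministic. The lower bounds also cover randomized monitors with unlimited resources.

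## 3 Fairness Specifications and Problem Formulation

### 3.1 Frequency Expressions

A *specification* $\varphi$ is an expression built from the variables $p_1,\dots,p_k$, real constants, and $+,-,\cdot,\div$. Its size $|\varphi|$ is its number of symbols. It is *defined at* a point if none of its divisors vanishes there.

**Example: group fairness.** Suppose each hidden state carries a visible label. Let the coordinates of $X_t$ indicate that the previous label is $i$, or that the last two labels are $i,j$. The variable $v_{ij}$ of [11] becomes $p_{ij}\div p_i$. In this way each of their probabilistic specification expressions becomes a specification of linear size. For example, demographic parity is
$$p_{gy}\div p_g-p_{\bar gy}\div p_{\bar g}.$$
Longer patterns can be detected by a finite automaton. The generator is then the product with that automaton, and $n$ counts the states of the product.

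### 3.2 The Monitoring Problem

A monitor is *convergent* if, on every finite generator, both of its endpoints tend to $\varphi(p)$ on almost every run for which $\varphi$ is defined at $p$.

Its *number of retractions* on a run is the least $N$ such that the outputs can be cut into $N+1$ consecutive phases, with the intervals of each phase having a common point. If the endpoints converge to $\varphi(p)$, the common point of the last phase must be $\varphi(p)$. Every verdict after the last retraction is then correct.

**Problem 1.** Given only $\varphi$ and $\delta\in(0,1)$, design a convergent monitor that, with probability at least $1-\delta$, makes as few retractions as possible on generators with $n$ states, for every $n$.

## 4 Concentration without a Mixing Time

### 4.1 The Main Principle

The first idea is that a set of states which was explored quickly cannot be slow on the inside.

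**Lemma 1 (Hub).** *Consider any Markov chain on a countable state space. Let $s\ge1$, $0<\beta<1$, and $S=\{Y_0,\dots,Y_s\}$. With probability at least $1-3\beta$, there is a state $z\in S$ with the following property. From every $a\in S$, with probability at least $1/4$, the chain is at $z$ or outside $S$ at some time in $[1,15s/\beta^2]$.*

Until its next discovery, the run therefore behaves like a chain that regenerates at $z$ about every $s$ steps or faster. A Bernstein inequality for such a chain has a variance term and a correction term. The correction measures how far the centered sums can move between regenerations. Bounding it by $s$ would give an error of order $s/t$, which is much larger than $t^{-1/2}$ when $s=t/\operatorname{polylog}t$.

The second idea is to read the correction off the trace. Define the *bend*
$$F(t)=\min_{m\in\mathbb R^k}\ \max_{u\le t}|Z_u-um| .$$
If the correction is large, then some state of $S$ almost always causes a large fluctuation. That state has been visited, so the fluctuation should already show in the bend. The difficulty is that the state, and the slope against which the fluctuation is measured, depend on the same trace that serves as evidence. Lemma 5 resolves this by weighting each candidate slope with the probability that the run later exhibits it.

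### 4.2 The Error Bound

Fix $k$ and $\varepsilon,\delta\in(0,1)$. Let $c$ be a sufficiently large constant depending only on $k$ and $\varepsilon$. For $t\in[2^j,2^{j+1})$, let
$$\ell=\ell(t)=\text{the least power of two that is at least } c(j+1)/\delta .$$
For $t\ge\ell^{144}$ we define the following statistics.

**Covariance.** Cut $(2^{j-1},2^j]$ into $2\ell^4$ blocks of equal length. Let $U_i$ be the sum of the observations in block $2i$ minus their sum in block $2i-1$. Put
$$\hat\Gamma=2^{-(j-1)}\sum_{i\le\ell^4}U_iU_i^{\top}.$$

**Bend.** For a power of two $2^J$, put
$$\hat F(2^J)=3\max_{0\le i<J}\ \max_{2^i<u\le2^{i+1}}\big|Z_u-u\,\hat p_{2^i}\big| ,$$
with $\hat F(1)=0$. Define checkpoints by $t_0=1$ and $t_{i+1}=t_i\,\ell(t_i)^{64}$. For $t\in[t_{i+1},t_{i+2})$, put $t^-=t_i$ and $W=\hat F(t^-)+\sqrt{t^-}$.

**Radius.** For $w\in\mathbb R^k$, put
$$r_t(w)=(1+\varepsilon)\sqrt{\frac{2\ln\ell\cdot w^\top\hat\Gamma w}{t}}+\|w\|_1\left(\ell^{-1/3}\sqrt{\frac{\operatorname{tr}\hat\Gamma}{t}}+\frac{\ell^{15}W}{t}\right).\tag{1}$$

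A time $t$ is *quiet* if $t\ge\ell^{144}$ and there is no discovery in $(t/\ell^{144},\,2t]$.

**Theorem 1 (Concentration).** *For every generator, one can assign to each regime of each run a vector $\mu$ and a positive semidefinite matrix $\Gamma$ such that the following holds with probability at least $1-\delta$. For all quiet times $t$ and all $w\in\mathbb R^k$, with $\nu,\mu,\Gamma$ those of the regime of $t$:*

*(a)* $|\langle w,\hat p_t-\mu\rangle|\le r_t(w)$.

*(b)* $\operatorname{tr}\Gamma\le\ell^6(\nu+1)$, *and*
$$r_t(w)\le(1+\varepsilon)\sqrt{\frac{2\ln\ell\cdot w^\top\Gamma w}{t}}+\|w\|_1\left(\ell^{-1/4}\sqrt{\frac{1+\operatorname{tr}\Gamma}{t}}+\frac{\ell^{30}(\nu+1)}{t}\right).$$

Here $\mu$ and $\Gamma$ are the long-run mean and asymptotic covariance of a generator obtained by confining the given one to states already visited. The same $\mu$ serves for the whole regime, however long it lasts. Thus (a) at an early quiet time also predicts the averages at all later quiet times of the regime.

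## 5 Monitoring with Retractions

### 5.1 Implementation of the Monitor

We turn (1) into an interval $I_t$ for $\varphi$. Evaluate $\varphi$ and its gradient by interval arithmetic on the box $\prod_i[(\hat p_t)_i\pm r_t(e_i)]$. If the enclosure of some divisor contains $0$, put $I_t=\mathbb R$. Otherwise let $\kappa_i$ be the length of the enclosure of $\partial_i\varphi$, and put
$$I_t=\Big[\varphi(\hat p_t)\pm\Big(r_t\big(\nabla\varphi(\hat p_t)\big)+\sum_i\kappa_i\,r_t(e_i)\Big)\Big].\tag{2}$$
The monitor outputs these intervals until they contradict each other. It then pauses for a polylogarithmic factor of time.

**Algorithm 1** (`RetractingMonitor`). Parameters: $\varphi,\varepsilon,\delta$.

*Init:* set $\tau\gets0$ and $J\gets\mathbb R$.

*Next*$(X_t)$:

1. Update $Z_t$, $\hat\Gamma$, and $W$.
2. If $t<\ell(t)^{144}\max(2\tau,1)$, return $\mathbb R$. (*Pause.*)
3. Compute $I_t$. If $J\cap I_t=\emptyset$, set $\tau\gets t$ and $J\gets\mathbb R$, and return $\mathbb R$. (*Reset.*)
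4. Set $J\gets J\cap I_t$ and return $I_t$.

**Theorem 2 (Correctness).** *On every generator, with probability at least $1-\delta$, Alg. 1 satisfies all of the following.*

1. *It makes at most as many retractions as the run has discoveries. With $n$ hidden states, it makes at most $n-1$.*
2. *At every quiet time, its output is $\mathbb R$ or contains $\varphi(\mu)$. If the run has a last regime, then $\mu=p$ in that regime.*
3. *Suppose there are $n$ hidden states. For every $t_{\max}$, outside $O(n\log\ell(t_{\max}))$ scales, every time $t\le t_{\max}$ is quiet and has output $I_t$.*

For a finite generator, let $\Gamma_\infty$ be the asymptotic covariance of $Z_t/\sqrt t$ in the closed class that the run enters. Put $\sigma_\varphi^2=\nabla\varphi(p)^\top\Gamma_\infty\nabla\varphi(p)$.

**Theorem 3 (Convergence speed).**

1. *Alg. 1 is convergent. On every finite generator and almost every run for which $\varphi$ is defined at $p$, its outputs eventually contain $\varphi(p)$ and have radius*
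$$\big((1+\varepsilon)\sigma_\varphi+o(1)\big)\sqrt{2\ln\ln t/t}.$$
2. *Suppose the hidden chain, possibly infinite, is within total variation distance $1/4$ of a stationary distribution after $\tau_{\rm mix}\ge1$ steps from every state. Then, with probability at least $1-\delta$, every output at a time $t\ge\ell^{144}\tau_{\rm mix}^2$ is $\mathbb R$ or contains $\varphi(p)$.*

The second part covers rapidly mixing systems that are too large to stop making discoveries. The monitor is not given $\tau_{\rm mix}$.

**Theorem 4 (Computational resources).** *Alg. 1 uses $O(k(k+|\varphi|))$ registers and as many operations per observation.*

### 5.2 Lower Bounds

**Theorem 5 (Optimality).**

1. *Let $k=1$ and $\varphi=p_1$. For every convergent monitor, every $n$, and every $\eta>0$, there is an irreducible, aperiodic, stationary generator with $n$ states on which the monitor makes at least $n-1$ retractions with probability at least $1-\eta$. If $n\ge2$, there is also a fixed time at which its output misses $\varphi(p)$ with probability at least $1-\eta$.*
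2. *On every finite generator and almost every run for which $\varphi$ is defined at $p$, intervals $[\varphi(\hat p_t)\pm\rho_t]$ can eventually contain $\varphi(p)$ only if*
$$\limsup_{t\to\infty}\frac{\rho_t}{\sqrt{2\ln\ln t/t}}\ge\sigma_\varphi .$$

## 6 Conclusion

Without a mixing-time bound, the worst-case cost of monitoring frequency expressions on $n$ hidden states is exactly $n-1$ retractions. One monitor attains this for all $n$, with registers depending only on the specification and an asymptotically near-optimal radius.

The main practical question is how far the factor $\ell^{144}$ can be reduced. We made no attempt to optimize it. A second question is whether, for large systems with few slowly communicating modes, the number of modes can replace the number of states.

## A Appendices

### A.1 Technical Preliminaries

Constants in $O(\cdot)$ depend only on $k$ and $\varepsilon$, and not on $c$. We choose $c$ last. Since $\ell\ge c$, any fixed positive power of $\ell$ exceeds these constants times any fixed power of $\ln\ell$.

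We write $\mathbb P_a,\mathbb E_a$ for a run started at $a$, $P$ for the transition operator of the hidden chain, and $\mathcal F_u$ for the history of states and observations up to time $u$. For a covariance matrix $\Gamma$, put $\sigma(w)=\sqrt{w^\top\Gamma w}$ and $\sigma_*=\max_i\sigma(e_i)$. Then $\sigma(w)\le\|w\|_1\sigma_*$.

We use two classical results.

**Freedman's inequality [9].** Let $M$ be a real martingale with $M_0=0$, increments at most $b$ in absolute value, and predictable quadratic variation $A$. For $V,x>0$,
$$\mathbb P\big(\exists u:\ |M_u|\ge\sqrt{2Vx}+2bx\ \text{ and }\ A_u\le V\big)\le2e^{-x}.$$

**Law of the iterated logarithm [4].** For a finite irreducible generator and every $w$, almost surely
$$\limsup_{t\to\infty}\frac{\langle w,Z_t-tp\rangle}{\sqrt{2t\ln\ln t}}=\sqrt{w^\top\Gamma_\infty w}.$$
This is the Hartman–Wintner law applied to the excursions from a fixed state.

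We also need two elementary estimates:
$$F(2^J)\le\hat F(2^J)\le9F(2^J),\qquad \ell^{32}\le t/t^-\le\ell^{128}.\tag{3}$$

For the first, let $f=\hat F(2^J)/3$. For $i<J$ we have $|\hat p_{2^{i+1}}-\hat p_{2^i}|\le f/2^{i+1}$, so $|\hat p_{2^i}-\hat p_{2^J}|\le f/2^i$. Hence $|Z_u-u\hat p_{2^J}|\le3f$ for all $u\le2^J$. Conversely, if $|Z_u-um|\le F$ throughout, then $|Z_u-u\hat p_{2^i}|\le3F$ for $u\le2^{i+1}$.

For the second, the upper bound holds because $\ell$ is nondecreasing. Applying $\ell(2^du)\le2(d+1)\ell(u)$ twice gives $\ell(t)\le\ell(t^-)^2$. Hence $t/t^-\ge\ell(t^-)^{64}\ge\ell(t)^{32}$.

### A.2 Proof of Lemma 1

Let $K=\lceil6/\beta^2\rceil$. Call a state $a$ *sticky* if
$$\mathbb P_a\big(Y_u=a\text{ for some }u\in(s,Ks]\big)\ge1-\beta .$$
Let $g(a)$ be the expected number of visits to $a$ during $[0,s]$ under $\mathbb P_a$. The strong Markov property at the first visit to each state gives
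$$\mathbb E\sum_{a\in S}g(a)\le2s+1\le3s .$$
So $\sum_{a\in S}g(a)\le3s/\beta$, except with probability $\beta$.

*Non-sticky states are left quickly.* Let $a$ be non-sticky, and start the chain anywhere. Group its visits to $a$ during $[0,Ks]$ into bursts. A burst starts at a visit not yet covered and covers the next $s$ steps. Given that a burst starts, another follows with probability less than $1-\beta$. The expected number of visits is therefore at most $g(a)/\beta$.

Let $N$ be the set of non-sticky states in $S$. From any start, the expected time spent in $N$ during $[0,Ks]$ is at most $3s/\beta^2\le Ks/2$. So the chain is outside $N$ at some time in $[0,Ks]$ with probability at least $1/2$.

*The other states lead to a hub.* If $S=N$, any $z\in S$ will do. Otherwise let $z$ be the first sticky state visited. Let $A$ be the set of states from which $z$ is visited during $[0,Ks]$ with probability at least $1/2$.

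If a chain started at $z$ leaves $A$ within $s$ steps, then with conditional probability more than $1/2$ it avoids $z$ throughout $(s,Ks]$. Since $z$ is sticky, it leaves $A$ within $s$ steps with probability at most $2\beta$. The first visit to a sticky state is a stopping time. Hence $S\subseteq N\cup A$, except with probability $2\beta$.

Outside the two exceptional events, from any state of $S$ the chain is at $z$ or outside $S$ at some time in $[0,2Ks]$ with probability at least $1/4$. Apply this after one step, and note that $1+2Ks\le15s/\beta^2$. ∎

### A.3 Stable Generators

Let $D\ge1$. A generator is *$D$-stable*, with mean $\mu$ and covariance $\Gamma$, if there is a function $h:Q\to[-D,D]^k$ such that
$$M_u=Z_u-u\mu+h(Y_u)-h(Y_0)$$
is a martingale under every $\mathbb P_a$, and
$$\big|\mathbb E_a\langle w,M_u\rangle^2-u\,\sigma(w)^2\big|\le D^2\qquad\text{for all }a,\ u,\text{ and }\|w\|_1\le1 .$$
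For a fixed $w$, we write $\sigma=\sigma(w)$ and $v(a)=\mathbb E_a\langle w,M_1\rangle^2$.

**Lemma 2.**

*(a) Let $z$ be a state and $T=\min\{u\ge1:Y_u=z\}$. Suppose $\mathbb E_aT\le H$ for all $a$. Put*
$$\mu=\frac{\mathbb E_zZ_T}{\mathbb E_zT},\qquad \Gamma=\frac{\mathbb E_z(Z_T-T\mu)(Z_T-T\mu)^\top}{\mathbb E_zT}.$$
*Then $\sigma_*^2\le2H$. If $\mathbb E_a|Z_T-T\mu|^2\le V^2$ for all $a$, the generator is $D$-stable for every $D\ge1$ with $D^2\ge V^2+H\sigma_*^2$.*

*(b) A generator as in Thm. 3(2) is $O(\tau_{\rm mix})$-stable, and $\mu$ is its stationary mean.*

*Proof.* (a) We have $|Z_T-T\mu|\le T$ and
$$\tfrac12\mathbb E_zT^2\le\sum_{u\ge0}\mathbb E_z\big[(T-u)\mathbf 1_{T>u}\big]\le H\,\mathbb E_zT .$$
This gives $\sigma_*^2\le2H$.

Put $h(a)=\mathbb E_a(Z_T-T\mu)$. Then $|h|\le V$ and $h(z)=0$, and conditioning on the first step shows that $M$ is a martingale. For $\|w\|_1\le1$, put
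$$g(a)=\mathbb E_a\sum_{u<T}\big(v(Y_u)-\sigma^2\big)=\operatorname{Var}_a\langle w,Z_T-T\mu\rangle-\sigma^2\mathbb E_aT .$$
Then $-H\sigma_*^2\le g\le V^2$ and $g(z)=0$, so $g=v-\sigma^2+Pg$. Hence $\mathbb E_a\langle w,M_u\rangle^2-u\sigma^2=g(a)-P^ug(a)$, which has absolute value at most $D^2$.

(b) After $i\tau_{\rm mix}$ steps, the distance to the stationary distribution $\pi$ is at most $2^{-i}$. So $h(a)=\sum_{u\ge1}(\mathbb E_aX_u-\mu)$ is $O(\tau_{\rm mix})$, and it makes $M$ a martingale. Let $\Gamma=\mathbb E_\pi M_1M_1^\top$.

For $u\le\tau_{\rm mix}$, the function $a\mapsto\mathbb E_a\langle w,M_u\rangle^2$ is $O(\tau_{\rm mix}^2)$ and has $\pi$-mean $u\sigma^2$. Cut a longer time interval into blocks of length $\tau_{\rm mix}$. The $i$-th block contributes $O(2^{-i}\tau_{\rm mix}^2)$ to $\mathbb E_a\langle w,M_u\rangle^2-u\sigma^2$. ∎

**Lemma 3.** *Let $\varepsilon'=\varepsilon/5$. There is $C=O(1)$ such that, for a $D$-stable generator, any start, any $w$, and any $t,x\ge1$, with probability at least $1-4e^{-x}$,*
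$$\max_{u\le t}|\langle w,Z_u-u\mu\rangle|\le(1+\varepsilon')\sigma(w)\sqrt{2tx}+C\|w\|_1Dx .$$

*Proof.* Assume $\|w\|_1=1$. The functions $g_u(a)=\mathbb E_a\langle w,M_u\rangle^2-u\sigma^2$ satisfy $g_u=v-\sigma^2+Pg_{u-1}$. Put $g=D^2+\liminf_ug_u$. Then $0\le g\le2D^2$, and Fatou's lemma gives $Pg\le g-v+\sigma^2$. With $\theta=\varepsilon'/(2D^2)$, it follows that
$$1+\theta Pg\le(1+\theta g)\exp\Big(\theta\sigma^2-\frac{\theta v}{1+\varepsilon'}\Big).$$

Let $A_u=\sum_{i<u}v(Y_i)$. The last display shows that
$$(1+\theta g(Y_u))\exp\Big(\frac{\theta A_u}{1+\varepsilon'}-\theta\sigma^2u\Big)$$
is a supermartingale with initial value at most $2$. So $A_t\le(1+\varepsilon')(\sigma^2t+x/\theta)$ with probability at least $1-2e^{-x}$.

Apply Freedman's inequality to $\langle w,M_u\rangle$ with this value of $V$ and $b=3D$. Finally, use $|M_u-(Z_u-u\mu)|\le2D$. ∎

The quantities $\ell,t^-,\hat\Gamma,W$ are constant on each scale.

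**Lemma 4.** *Fix a scale on which $t\ge\ell^{144}$. Suppose that the observations after time $t^-$ come from a $D$-stable generator, which may depend on $\mathcal F_{t^-}$. Except with conditional probability $O(\ell^{-1-\varepsilon'})$, for all $t$ in the scale and all $w$,*
$$|\langle w,Z_t-Z_{t^-}-(t-t^-)\mu\rangle|\le(1+\varepsilon)\sigma(w)\sqrt{2t\ln\ell}+O(\|w\|_1D\ln\ell),\tag{4}$$
$$|\hat\Gamma-\Gamma|=O\big(\sigma_*^2/\ell+\ell^5D^2/t\big).\tag{5}$$
*If (4) and (5) hold at time $t$, and also*
$$D+|Z_{t^-}-t^-\mu|\le\ell^{12}W+\ell^{-3}\sigma_*\sqrt t,\tag{6}$$
*then $|\langle w,\hat p_t-\mu\rangle|\le r_t(w)$ for all $w$.*

*Proof.* Cut the scale into $O(1)$ pieces on which $t$ varies by a factor at most $1+\varepsilon'$. For each piece, use Lemma 3 at its right end with $x=(1+\varepsilon')\ln\ell$. The bound in that lemma is a norm in $w$. Its unit sphere has an $\varepsilon'$-net of size at most $(3/\varepsilon')^k$, and a bound on the net extends to all $w$ at the cost of a factor $1/(1-\varepsilon')$. Since $(1+\varepsilon')^2/(1-\varepsilon')\le1+\varepsilon$, this proves (4).

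The blocks defining $\hat\Gamma$ lie after $t^-$ and have length $B\ge t/(8\ell^4)$. Put $V=\sigma_*\sqrt B+D$. By Lemma 3, $\mathbb E|U_i|^4=O(V^4)$, conditionally on the history before block $2i-1$.

Up to $O(D)$, the vector $U_i$ is the difference of two consecutive increments of $M$. These increments are orthogonal. Stability and polarization therefore show that the conditional mean of $U_iU_i^\top$ is $2B\Gamma+O(DV)$. Apply Chebyshev's inequality to the $\ell^4$ centered terms, which are martingale differences. Except with probability $O(\ell^{-2})$,
$$|\hat\Gamma-\Gamma|=O\Big(\frac{V^2}{\ell B}+\frac{DV}{B}\Big)=O\Big(\frac{\sigma_*^2}{\ell}+\frac{\ell D^2}{B}\Big).$$
This proves (5).

Now assume (6). Then (5) gives $|\hat\Gamma-\Gamma|=O(\sigma_*^2/\ell+\ell^{29}W^2/t)$. Hence $\sigma_*^2=O(\operatorname{tr}\hat\Gamma+\ell^{29}W^2/t)$, and
$$\sigma(w)\le\sqrt{w^\top\hat\Gamma w}+O(\|w\|_1)\Big(\sqrt{\operatorname{tr}\hat\Gamma/\ell}+\ell^{14.5}W/\sqrt t\Big).$$
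Insert these bounds into (4) and (6). Then $|\langle w,Z_t-t\mu\rangle|$ is at most
$$(1+\varepsilon)\sqrt{2t\ln\ell\cdot w^\top\hat\Gamma w}+O(\|w\|_1\ln\ell)\Big(\sqrt{t\operatorname{tr}\hat\Gamma/\ell}+\ell^{14.5}W\Big)\le t\,r_t(w).\qquad∎$$

### A.4 Reading Stability off the Trace

**Lemma 5.** *Let $G$ be any generator, $s$ a power of two, and $\ell=\ell(s)$. Except on an event of probability $O(\ell^{-2})$, the following holds. The states $Y_0,\dots,Y_s$ determine a set $S^+$ and a generator $G_s$ on $S^+$ that behaves like $G$ as long as $G$ stays in $S^+$, and:*

*(a) $G_s$ is $D$-stable, with $D\le5\ell^{13}s$ and $\sigma_*^2\le2\ell^5s$.*

*(b) For every $t\ge\ell^{15}s$ with no discovery in $(s,2t]$, the run stays in $S^+$ during $[s,t]$, and*
$$D+|Z_s-s\mu|\le\ell^{11}\big(1+F(\ell^{15}s)+\sigma_*\sqrt s\big).$$

*Proof.* Put $L=\ell^5s$, $L'=\ell^9L$, and $R=\ell^{15}s$. We discard a bounded number of events, each of probability $O(\ell^{-2})$.

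**Step 1: confinement.** Apply Lemma 1 with $\beta=\ell^{-2}$, and discard its exceptional event. We obtain $S$ and $z$. From every state of $S$, the first positive time at which the chain is at $z$ or outside $S$ has mean at most $L$. It exceeds $L$ with probability at most $\ell^{-7}$. Put
$$S^+=\{a\in S:\ \mathbb P_a(z\text{ is visited during }[0,L])\ge\ell^{-2}\}.$$
Then $z\in S^+$. From a state outside $S^+$, the chain is outside $S$ at some time in $[0,L]$ with probability at least $1-2\ell^{-2}$.

Let $\xi$ be the first time, from $s$ on, at which the run is outside $S^+$. Discard the event that $\xi<\infty$ and there is no discovery in $(s,\xi+L]$. For $t$ as in (b), we now have $\xi+L>2t$. Hence $\xi>t\ge R$.

Define $G_s$ by redirecting to $z$ every transition that leaves $S^+$, without changing its observation. Let $T,\mu,\Gamma$ be as in Lemma 2(a) for $G_s$, with $H=L$. In particular, $\sigma_*^2\le2L$.

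**Step 2: stability.** Put $\Phi_0=1+\sigma_*\sqrt L$. Let $\Phi$ be the least power of two with $\Phi\ge\Phi_0$ such that, in $G_s$,
$$\mathbb P_a\Big(\max_{u\le T}|Z_u-u\mu|\le\Phi\Big)\ge2\ell^{-7}\qquad\text{for all }a\in S^+.\tag{7}$$
Every value that is at least $L$ satisfies (7). So $\Phi\le\max(L,2\Phi_0)\le5L$.

Cut a path of $G_s$ up to time $T$ whenever its centered sum has moved by more than $\Phi$ since the last cut. Each piece moves by at most $\Phi+1$. By (7), the number of pieces is dominated by a geometric variable with parameter $2\ell^{-7}$. So $\mathbb E_a|Z_T-T\mu|^2=O(\ell^{14}\Phi^2)$. Since $L\sigma_*^2\le\Phi^2$, Lemma 2(a) applies with $D=\ell^8\Phi$. This proves (a).

**Step 3: a test window.** Let $\zeta$ be the average of the observations over $(2L,2L+L']$. Apply Lemma 3 to each coordinate with $x=6\ln\ell$. From any start, except with probability $O(\ell^{-6})$, the average of $L'$ observations of $G_s$ differs from $\mu$ by at most
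$$O\Big(\frac{\sigma_*\sqrt{L'\ln\ell}+D\ln\ell}{L'}\Big)\le\frac{\Phi}{16L}.\tag{8}$$
Discard the event that $\xi>R$ and $|\zeta-\mu|>\Phi/(16L)$.

Let $\alpha$ be the probability that $G$, started at $z$, stays in $S^+$ for $2L+L'$ steps. Suppose $\alpha<\ell^{-2}$. Given $\mathcal F_s$, the event $\xi>R$ then has probability $O(\ell^{-2})$: the run reaches $z$ or leaves $S$ by time $s+L$, except with probability $\ell^{-7}$, and $s+3L+L'\le R$. So we also discard the event that $\xi>R$ and $\alpha<\ell^{-2}$.

**Step 4: restless states show themselves.** This step concerns $G$ alone and does not refer to $S$. Let $\Psi$ be a power of two in $[1,L]$, and let $m\in\frac{\Psi}{8L}\mathbb Z^k$. Let $E_{\Psi,m}$ be the event $|\zeta-m|\le\Psi/(8L)$. Call a state $a$ *$(\Psi,m)$-restless* if
$$\mathbb P_a\Big(\max_{u\le L}|Z_u-um|\le\Psi/4\Big)\le3\ell^{-7}.$$
Let $\rho=\rho_{\Psi,m}$ be the first time $u$ at which $Y_u$ is $(\Psi,m)$-restless and $\mathbb P(E_{\Psi,m}\mid\mathcal F_u)\ge\ell^{-4}/2$. This is a stopping time, and conditioning on $\mathcal F_\rho$ gives
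$$\mathbb P(\rho\le s)\le2\ell^4\,\mathbb P(E_{\Psi,m}).$$
By the strong Markov property, the event
$$\rho\le s\quad\text{and}\quad\max_{u\le L}|Z_{\rho+u}-Z_\rho-um|\le\Psi/4\tag{9}$$
has probability at most $6\ell^{-3}\,\mathbb P(E_{\Psi,m})$.

For fixed $\Psi$, each outcome lies in at most $3^k$ of the events $E_{\Psi,m}$. There are $1+\log_2L\le\ell$ values of $\Psi$. So the union of all the events (9) has probability $O(\ell^{-2})$, and we discard it.

**Step 5: conclusion.** Consider a remaining run with $\xi>R$. Put $F=F(R)$, and choose $m'$ with $|Z_u-um'|\le F$ for all $u\le R$. Then $|\zeta-m'|\le2F/L'$. By Step 3,
$$|m'-\mu|\le\frac{F+\Phi/16}{L},\qquad|Z_s-s\mu|\le2F+\Phi/16.\tag{10}$$

We claim that $\Phi<2\Phi_0$ or $\Phi<24F$. Suppose $\Phi\ge2\Phi_0$. By minimality, (7) fails for $\Phi/2$ at some $a\in S^+$, and therefore $\Phi\le L$. Choose $m\in\frac{\Phi}{8L}\mathbb Z^k$ with $|m-\mu|\le\Phi/(16L)$.

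The state $a$ is $(\Phi,m)$-restless. Indeed, a path that stays within $\Phi/4$ of slope $m$ for $L$ steps stays within $\Phi/2$ of slope $\mu$. Up to time $T$, the observations of $G$ and $G_s$ agree, and $\mathbb P_a(T>L)\le\ell^{-7}$. Such paths therefore have probability at most $3\ell^{-7}$.

The run visited $a$ at some time $u\le s$. Hold $S^+,z,\mu,\Phi,m$ fixed, and consider a fresh run of $G$ that is in state $a$ at time $u$. Since $a\in S^+$, it visits $z$ by time $2L$ with probability at least $\ell^{-2}$. From there, with probability at least $\alpha-O(\ell^{-6})\ge\ell^{-2}/2$, it stays in $S^+$ through the test window and satisfies (8) on that window. In this case $E_{\Phi,m}$ occurs.

The event $E_{\Phi,m}$ depends only on observations after time $u$. Its conditional probability at time $u$ is therefore a function of $u$ and $Y_u$, and we have just shown that it is at least $\ell^{-4}/2$ on our run. Thus $\rho=\rho_{\Phi,m}\le s$.

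Since (9) was discarded, some $u'\le L$ satisfies
$$\Phi/4<|Z_{\rho+u'}-Z_\rho-u'm|\le2F+L|m'-m|\le3F+\Phi/8 .$$
So $\Phi<24F$, which proves the claim.

We conclude that $\Phi\le24F+2+2\ell^{2.5}\sigma_*\sqrt s$. Together with $D=\ell^8\Phi$ and (10), this gives (b). ∎

### A.5 Proof of Thm. 1

For a regime starting at $\nu$, let $s$ be the least power of two with $s\ge\max(\nu,1)$. Assign to the regime the mean and covariance of $G_s$, or zero if $G_s$ is undefined. A run of $G$ that is in $S^+$ can be coupled with a run of $G_s$ so that the two agree until the former leaves $S^+$.

We require three families of events.

1. The conclusion of Lemma 5 holds for every power of two $s$.

2. For all powers of two $s\le t'$, the coupled run of $G_s$ started at time $s$ satisfies
$$\max_{s\le u\le t'}|Z_u-Z_s-(u-s)\mu|=O\big(\sigma_*\sqrt{t'\ln\ell(t')}+D\ln\ell(t')\big).\tag{11}$$
Here we use Lemma 3 with $x=3\ln\ell(t')$. There are at most $\ell(t')$ values of $s$, so the failure probability for a given $t'$ is $O(\ell(t')^{-2})$.

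3. On every scale with $t\ge\ell^{144}$, the bounds (4) and (5) hold for the coupled run of $G_s$ started at time $t^-$, where $s$ belongs to the regime of $t^-$. Since $t^-$ is a power of two, $s\le t^-$. So $G_s$ is determined by $\mathcal F_{t^-}$, and Lemma 4 applies.

A requirement is void if its generator is undefined or the run is outside $S^+$ at the starting time. The total failure probability is
$$\sum_{j\ge0}O\big(\ell(2^j)^{-1-\varepsilon'}\big)=O(\delta/c)\le\delta .$$

Assume that all these events occur, and let $t$ be quiet. Then $s\le2t/\ell^{144}$, so $\ell(s)^{15}s\le t^-$ by (3). In particular, $t^-$ and $t$ lie in the same regime. By Lemma 5(b), the run stays in $S^+$ during $[s,t]$. Hence (4), (5), and (11) with $t'=t^-$ hold for the actual observations.

By (3), $1+F(\ell(s)^{15}s)\le W$. Lemma 5(b) and (11) now give
$$D+|Z_{t^-}-t^-\mu|=O(\ell^{11}\ln\ell)\big(W+\sigma_*\sqrt{t^-}\big).$$
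Since $\sqrt{t^-}\le\ell^{-16}\sqrt t$, condition (6) holds. Lemma 4 proves (a).

For (b), the bound on $\operatorname{tr}\Gamma$ follows from Lemma 5(a) and $s\le2(\nu+1)$. We have $|Z_u-u\mu|\le s$ for $u\le s$. So (3) and (11) give
$$W=O\big(s+(1+\sigma_*)\sqrt{t^-\ln\ell}+D\ln\ell\big).$$
By (5),
$$\sqrt{w^\top\hat\Gamma w}\le\sigma(w)+O(\|w\|_1)\big(\sigma_*/\sqrt\ell+\ell^{2.5}D/\sqrt t\big).$$
Substitute both estimates into (1), using $D\le5\ell^{13}s$ and $\sqrt{t^-}\le\ell^{-16}\sqrt t$. This gives (b). ∎

### A.6 Proofs of Thms. 2–5

We use the following consequence of (2). If $|\langle w,\hat p_t-\mu\rangle|\le r_t(w)$ for all $w$, then $\mu$ lies in the box used to define $I_t$. By the mean value theorem, $I_t$ is then $\mathbb R$ or contains $\varphi(\mu)$.

**Proof of Thm. 2.** Work on the event of Thm. 1. The first sentence of part 2 follows from the observation just made. In a last regime, all large $t$ are quiet, and Thm. 1 gives $\hat p_t\to\mu$. So $\mu=p$.

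For part 1, let $\tau_1<\tau_2<\cdots$ be the reset times, and put $\tau_0=0$. Between resets the outputs have a common point; for an infinite last phase this follows by compactness. So there are at most as many retractions as resets.

Suppose $(2\tau_{i-1},2\tau_i]$ contains no discovery. Every $t\in(\tau_{i-1},\tau_i]$ that passes line 2 satisfies $t/\ell^{144}\ge\max(2\tau_{i-1},1)$. It is therefore quiet and lies in the regime of $2\tau_{i-1}$. All the corresponding intervals $I_t$ are $\mathbb R$ or contain the same number $\varphi(\mu)$. This contradicts the reset at $\tau_i$. Hence each of the disjoint intervals $(2\tau_{i-1},2\tau_i]$ contains a discovery.

For part 3, put $\Lambda=\ell(t_{\max})^{144}$. Consider a time $t\le t_{\max}$ that is not quiet, or at which the monitor pauses or resets. It lies in $[1,\Lambda]$, in $[\nu/2,\nu\Lambda]$ for a discovery $\nu$, or in $[\tau_i,2\tau_i\Lambda]$ for a reset $\tau_i$. There are at most $2n-1$ such intervals, and each meets $O(\log\Lambda)$ scales. ∎

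**Proof of Thm. 3.** (1) By Lemma 2(a), each closed irreducible class of a finite generator is $D$-stable for some $D$, with mean $p$ and covariance $\Gamma_\infty$. Apply Lemma 4 on every scale for which $Y_{t^-}$ lies in such a class. By the Borel–Cantelli lemma, (4) and (5) almost surely hold for all large $t$. In particular, $\hat\Gamma\to\Gamma_\infty$.

By the law of the iterated logarithm and (3), both $|Z_{t^-}-t^-p|$ and $W$ are at most a run-dependent constant times $\sqrt{t^-\ln\ell}$. Since $W\ge\sqrt{t^-}$, condition (6) eventually holds. Also $\ell^{15}W/t=o(t^{-1/2})$ and $\ln\ell\sim\ln\ln t$. Hence, uniformly over bounded $w$,
$$r_t(w)=\big((1+\varepsilon)\sqrt{w^\top\Gamma_\infty w}+o(1)\big)\sqrt{2\ln\ln t/t}.$$

The box in (2) shrinks to $p$. If $\varphi$ is defined at $p$, the divisor enclosures eventually exclude $0$, and $\kappa_i\to0$. So $I_t$ eventually contains $\varphi(p)$ and has the stated radius. From then on at most one more reset occurs, and the following pause ends.

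(2) By Lemma 2(b), the generator itself is $D$-stable with $D=O(\tau_{\rm mix})$ and $\mu=p$. For $t\ge\ell^{144}\tau_{\rm mix}^2$, (3) gives $D\le\sqrt{t^-}\le W$. Lemma 3 on $[0,t^-]$, with $x=2\ln\ell$, then gives (6) except with probability $O(\ell^{-2})$. Apply Lemma 4 and sum the failure probabilities over the scales. ∎

**Proof of Thm. 4.** The monitor stores:

- the vector $Z_t$ and a constant number of clocks;
- the current $U_i$, the running sum of the matrices $U_iU_i^\top$, and the last completed $\hat\Gamma$;
- $\hat p$ at the last power of two, and the running maximum that defines $\hat F$;
- the values of $\hat F$ at the last two checkpoints;
- $\tau$ and the endpoints of $J$.

These take $O(k^2)$ registers and operations. Forward differentiation in interval arithmetic takes $O(k|\varphi|)$ more. The $k+1$ radii in (2) take $O(k^2)$ operations in total. ∎

**Proof of Thm. 5.** (1) We may assume $n\ge2$ and $\eta<1$. Put $\theta=\eta/(3n^2)$ and $q_i=1-(1-\theta)^{i-1}$. Choose $\Delta>0$ so that the intervals $[q_i\pm\Delta]$, $i\le n$, are disjoint.

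We build stationary generators $G^1,\dots,G^n$, where $G^i$ has states $1,\dots,i$ and stationary distribution $\pi_i$. A step emits $0$ if it enters state $1$, and emits $1$ otherwise. The generator $G^1$ is a self-loop.

Suppose $G^i$ has long-run frequency $q_i$. Since the monitor is convergent, there is a time $u_i$, later than the times chosen before, at which its output lies inside $[q_i\pm\Delta]$ with probability at least $1-\theta$. Define $G^{i+1}$ as follows.

- From an old state, move to state $i+1$ with probability $\theta/u_i$, and otherwise move as in $G^i$.
- From state $i+1$, move to a state drawn from $\pi_i$ with probability $(1-\theta)/u_i$, and otherwise stay.

This chain is irreducible and aperiodic, with stationary distribution $((1-\theta)\pi_i,\theta)$ and long-run frequency $q_{i+1}$. The laws of the first $u_i$ steps of $G^i$ and $G^{i+1}$ differ by at most $2\theta$ in total variation.

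Under $G^n$, the output at $u_i$ therefore lies inside $[q_i\pm\Delta]$ for every $i\le n$, except with probability $n(\theta+2n\theta)\le\eta$. These $n$ outputs are pairwise disjoint, so they lie in different phases. Moreover, the output at $u_1$ misses the true value $q_n$.

(2) We have $\varphi(\hat p_t)-\varphi(p)=\langle\nabla\varphi(p),\hat p_t-p\rangle+o(|\hat p_t-p|)$. By the law of the iterated logarithm,
$$\limsup_{t\to\infty}\frac{|\varphi(\hat p_t)-\varphi(p)|}{\sqrt{2\ln\ln t/t}}=\sigma_\varphi\quad\text{almost surely}.$$
An interval $[\varphi(\hat p_t)\pm\rho_t]$ that contains $\varphi(p)$ has $\rho_t\ge|\varphi(\hat p_t)-\varphi(p)|$, and the claim follows. ∎
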